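# A Short Proof of Informed Truthful Elicitation for Statistical Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Schoenebeck, Tao and Yu proved that strategic agents can be paid to reveal unverifiable data for Gaussian mean estimation and linear regression, by informed truthful mechanisms that do not know the prior. For each problem they gave a minimal mechanism for an infinite population and a non-minimal mechanism for a small one.

We obtain these guarantees from one construction, in which each agent pays the squared distance between her report and an unbiased estimate of her truthful report. With as few agents as their small-population mechanisms use, the construction gives:

- a mechanism that collects every signal;
- a minimal mechanism, whose existence for small populations they left open.

The proof uses only the formula for a Gaussian posterior mean and the fact that a mean minimizes squared error. Separately, we give short proofs for their original payment rules.

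## 1 Introduction

An analyst wants to estimate a Gaussian mean, or the coefficients of a linear model, from signals held by $n$ agents. The agents share a prior that the analyst does not know, and their reports cannot be checked. The main result of Kong, Schoenebeck, Tao and Yu [5] is that both problems admit mechanisms with the following properties.

**Informed truthful:** Honesty is a strict equilibrium of maximum welfare, and it pays more than any equilibrium in which the agents ignore their signals.

**Detail-free:** The payment rule does not depend on the prior.

**Optimal estimator:** Honest reports are as useful to the analyst as the signals themselves.

Their *disagreement mechanism* needs $3d+3$ agents for a mean in $\mathbb R^d$, and $3d+6$ for regression with $d+1$ coefficients [5, Theorems 4.1 and 6.6]. Their *proxy Bayesian truth serum* (proxy BTS) needs $n\to\infty$, but stays informed truthful when made **minimal**, so that each agent reports a single value [5, Theorems 3.1 and 6.4, Remark 3.2].

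**Our Contributions** Theorem 3.1 gives all of these guarantees at once. An agent's posterior mean is her signal shrunk toward the prior. If we undo that shrinkage on an estimate formed from her peers, we get a random variable whose conditional mean is her signal. Squared distance from this variable elicits the signal exactly. The map that undoes the shrinkage is affine and commonly known, so a few agents can supply it and check one another.

| | Proxy BTS [5] | Disagreement [5] | Section 3 |
|---|---|---|---|
| agents, mean | $\to\infty$ | $3d+3$ | $3d+3$ |
| agents, regression | $\to\infty$ | $3d+6$ | $3d+6$ |
| can be made minimal | ✓ | | ✓ |
| no oblivious equilibrium | | ✓ | ✓ |

This proof has no limits, covariance estimates, matrix square roots, inverses of reported matrices or confessions of untruthfulness, and regression needs no separate argument. The cost is that some agents are asked about the prior, where [5] asks for a posterior mean. The definitions of [5] allow such questions.

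The theorems of [5] can also be read as statements about their particular payment rules, and we prove them in that form too. For the proxy BTS, one covariance identity replaces the derivative computations in both problems.

**Structure of the paper** Sections 2 and 3 contain the whole proof of the main result. Section 4 strengthens the minimal mechanism so that it reproduces the full-data estimate exactly. Section 5, which depends only on Section 2, treats the original payment rules.

### 1.1 Related work

**Peer prediction** Scoring an agent against her peers is due to Miller, Resnick and Zeckhauser [8], the quadratic score to Brier [1], and informed truthfulness to Shnayder et al. [11]. The proxy BTS adapts Prelec's mechanism [9]. Schoenebeck and Yu [10] explain that mechanism through the logarithmic score and give three-agent mechanisms, whose forecasts are distributions and so are not minimal in the present sense. The logarithmic argument can shorten the truthfulness step in [5], but it leaves the infinite population and the covariance estimates in place.

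From the disagreement mechanisms [4, 5] we borrow the transfer of each loss to agents who cannot affect it. Our fine for an exact match adapts the tie penalty of [5].

**Eliciting common knowledge** Checking commonly known facts by comparing reports is classical; see Maskin [7] and Waggoner and Chen [13]. So is removing an equilibrium by leaving some agent without a best response [7].

**Strategic machine learning** Cummings, Ioannidis and Ligett [2] score agents against their peers' regression estimate when the prior is known. Liu, Wang and Chen [6] debias a reference built from peers' reports. Song et al. [12] undo Gaussian shrinkage before aggregating. Our contribution is to combine such known devices into a short proof.

## 2 Preliminaries

### 2.1 Prior and Posterior

**Definition 2.1.** Under a *Gaussian common prior* $\mathbf P=(m_0,\sigma^2,\tau^2)$, with $\sigma^2$ and $\tau^2$ positive definite, a state $\mu\sim\mathcal N(m_0,\sigma^2)$ is drawn in $\mathbb R^D$. Agent $i$ observes
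$$s_i=X_i\mu+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\tau^2),$$
where $\mu,\varepsilon_1,\dots,\varepsilon_n$ are independent and $X_i$ is public.

- In *mean estimation*, $D=d$ and $X_i=I$.
- In *linear regression*, $D=d+1$, $\tau^2$ is a scalar, and $X_i=\phi_i^\top$ for a feature vector $\phi_i$.

As in the proof of [5, Theorem 6.6], any $D$ feature vectors are assumed linearly independent. For a set $J$ of at least $D$ agents, the least-squares estimate from their reported signals $\hat s_j$ is
$$z_J=\Big(\sum_{j\in J}X_j^\top X_j\Big)^{-1}\sum_{j\in J}X_j^\top\hat s_j .$$
Sections 3 and 4 need only that each $\phi_i\neq0$ and that the estimates $z_J$ used there are defined. For i.i.d. features with positive definite covariance, the latter holds almost surely for all large $n$.

Write $t_i=\mathbb E[\mu\mid s_i]$. For an affine map $H:\mathbb R^D\to\mathbb R^D$ and $v\in\mathbb R^D$, put
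$$h(v)=\tau^2\sigma^{-2}(v-m_0),\qquad g_i(H,v)=X_iv+(X_iX_i^\top)^{-1}X_iH(v).$$
The affine map $h$ is known to every agent, and $g_i$ does not involve the prior.

**Proposition 2.2.** *For every agent $i$,*
$$X_i^\top(s_i-X_it_i)=h(t_i).\tag{1}$$
*If $i\notin J$ and the agents in $J$ are truthful, then*
$$\mathbb E[g_i(h,z_J)\mid s_i]=s_i.\tag{2}$$

*Proof.* The posterior of $\mu$ is Gaussian, so the gradient of its log-density vanishes at $t_i$:
$$X_i^\top\tau^{-2}(s_i-X_it_i)=\sigma^{-2}(t_i-m_0).$$
Either $X_i=I$ or $\tau^2$ is a scalar, so multiplying by $\tau^2$ gives (1). Multiplying (1) by $(X_iX_i^\top)^{-1}X_i$ gives $g_i(h,t_i)=s_i$.

The error $z_J-\mu$ is linear in the noises of $J$, so $\mathbb E[z_J\mid s_i]=t_i$. Since $g_i(h,\cdot)$ is affine, (2) follows. ∎

### 2.2 Game Theory Basics

A *mechanism* specifies for each agent a truthful report $\pi_i(\mathbf P,s_i)$ and a payment $M_i(r_1,\dots,r_n)$ that depends on the reports. As in the mechanisms of [5], payments may be negative and questions may differ between agents. A mechanism is *minimal* if each agent reports either one signal or one vector in $\mathbb R^D$. This is the format of [5, Remark 3.2 and Section 6.1].

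A *strategy* maps the prior and the agent's signal to a random report. Agents randomize independently and, as in [5], use distributions with finite second moments. A profile is *oblivious* if no strategy in it depends on the signal.

An agent's *utility* is her expected payment, and *welfare* is the sum of the utilities. An *equilibrium* is a profile with finite utilities from which no agent gains by deviating. It is *strict* if an agent loses whenever she changes her report with positive probability.

### 2.3 Mechanism Design Goals

**Definition 2.3** ([5, Definitions 2.10 and 2.11])**.** A mechanism is *informed truthful* if, under every Gaussian common prior:

1. truth-telling is a strict equilibrium;
2. no equilibrium has higher welfare;
3. every oblivious equilibrium, if any exists, gives each agent strictly less than truth-telling.

It is an *optimal estimator* if truthful reports suffice to reproduce any estimate that could be computed from all the signals.

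### 2.4 Mathematical Notations and Equalities

If $r$ and $T$ are independent and square integrable, expanding the square gives
$$\mathbb E\|r-T\|^2=\mathbb E\|r-\mathbb ET\|^2+\mathbb E\|T-\mathbb ET\|^2.\tag{3}$$
Let $e_0=0$, and let $e_1,\dots,e_D$ be the standard basis. An affine map is determined by its values at these points:
$$H(v)=H(e_0)+\sum_{k=1}^D v_k\,\big(H(e_k)-H(e_0)\big).\tag{4}$$

## 3 The Panel Mechanism for Gaussian Prior

**Theorem 3.1.** *Let $n\ge3D+3$, that is, $n\ge3d+3$ for mean estimation and $n\ge3d+6$ for linear regression.*

1. *Algorithm 1 is detail-free, informed truthful and an optimal estimator.*
2. *If the panelists are not asked for their signals, it is detail-free, informed truthful and minimal. It then collects all but $2D+2$ of the signals.*

*Neither version has an oblivious equilibrium.*

For the idea, take $d=1$, $m_0=0$ and $\sigma^2=\tau^2=1$. Then $\mathbb E[s_j\mid s_i]=s_i/2$, so an agent who is charged $(r_i-2s_j)^2$ reports $s_i$. The mechanism lacks only the multiplier $2$, which the panels provide.

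> **Algorithm 1** The panel mechanism
>
> 1. Fix disjoint *panels* $A=\{a_0,\dots,a_D\}$ and $B=\{b_0,\dots,b_D\}$, neither containing agent $n$. Let $C$ be the set of remaining agents.
> 2. Ask every agent for her signal. Also ask $a_k$ and $b_k$ for $h(e_k)$.
> 3. The *reference panel* of agent $i$ is $B$ if $i\in A$, and $A$ otherwise. Let $H_i$ be the affine map whose values at $e_0,\dots,e_D$ are that panel's answers.
> 4. Form a *benchmark* $T_i$ with one block for each question put to $i$. The block for her signal is $g_i(H_i,z_{C\setminus\{i\}})$, and the block for $h(e_k)$ is $H_i(e_k)$.
> 5. The *loss* of agent $i$ is
> $$\ell_i=\|r_i-T_i\|^2+\mathbf 1[\,i=n\text{ and }r_n=T_n\,].$$
> 6. For a panelist $i$, let $\rho(i)$ be another member of her own panel. For $i\in C$, let $\rho(i)=b_0$. Agent $i$ pays $\ell_i$ to $\rho(i)$:
> $$M_i=-\ell_i+\sum_{j:\,\rho(j)=i}\ell_j .$$

The incentives depend on only three properties of the benchmarks.

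**Lemma 3.2.** *Suppose each truthful report is an affine function of the agent's signal, and agent $n$ is asked only for her signal. Suppose that for each $i$:*

- *(a) $\rho(i)\ne i$, and $T_i$ is a function of the reports other than $r_i$ and $r_{\rho(i)}$;*
- *(b) $T_i$ is affine in each agent's report when the other reports are fixed;*
- *(c) $\mathbb E[T_i\mid s_i]=\pi_i(\mathbf P,s_i)$ when the other agents are truthful.*

*Then the formulas for $\ell_i$ and $M_i$ above define an informed truthful mechanism with no oblivious equilibrium.*

*Proof.* By (b), each coordinate of $T_i$ is a linear combination of products whose factors come from distinct agents. Under truth-telling the factors are Gaussian. In an oblivious profile they are independent and square integrable. In both cases $T_i$ is square integrable, so all expected losses are finite. By (a), no agent can affect what she receives, so each minimizes her own expected loss.

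**Strictly truthful:** Let the other agents be truthful. Given $s_i$, the report $r_i$ is independent of $T_i$. By (3) and (c), the expected squared distance is minimized exactly when $r_i=\pi_i(\mathbf P,s_i)$ almost surely.

A truthful agent $n$ almost surely escapes the fine. Indeed, $T_n$ is a polynomial in the other signals, it is nonconstant by (c), and those signals have a joint density given $s_n$.

**Truth-telling has the maximum welfare:** The payments always sum to zero, so every equilibrium has welfare zero.

**Informed truthful:** Suppose there is an oblivious equilibrium. By (3), every agent $i\ne n$ almost surely reports the constant $\mathbb ET_i$. Hence $T_n$ is almost surely a constant $c$, and the loss of agent $n$ is
$$\|r_n-c\|^2+\mathbf 1[r_n=c].$$
This is positive everywhere and has infimum zero. She therefore has no best response, pure or mixed, which is a contradiction. ∎

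*Proof of Theorem 3.1.* We check the hypotheses of Lemma 3.2 for both versions together. The estimate $z_{C\setminus\{i\}}$ is defined because $|C|\ge D+1$.

The benchmark $T_i$ uses only the reference panel and $C\setminus\{i\}$. Neither contains $i$ or $\rho(i)$, which gives (a). These two sets are disjoint, so (4) gives (b). When the other agents are truthful we have $H_i=h$, so (2) gives (c).

The payments do not involve the prior. The first version collects every signal, so it is an optimal estimator. The second asks each agent one question, and collects the signals of $C$. ∎

## 4 Minimal Mechanisms with Exact Aggregation

The minimal version of Algorithm 1 gives up a fixed number of signals, a vanishing fraction in the large-population regime of [5]. Even this loss can be avoided. In both problems, the least-squares estimate and the posterior of $\mu$ under any given prior depend on the signals only through
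$$Y=\sum_{i=1}^nX_i^\top s_i .$$

**Theorem 4.1.** *For $n\ge4D+3$ there is a detail-free, minimal, informed truthful mechanism whose truthful reports determine $Y$.*

*Proof.* Keep the sets $A,B,C$, the reference panels and the map $\rho$ of Algorithm 1. Put $\eta_j=1$ on $A$ and $\eta_j=-1$ on $B$. Ask the members of $C$ for their signals, and ask $j\in\{a_k,b_k\}$ for the single vector
$$X_j^\top s_j+\eta_jh(e_k).$$
The terms $h(e_k)$ cancel when the panelists' reports are added, so truthful reports determine $Y$.

Fix $i$, and split $C\setminus\{i\}$ as evenly as possible into $J$ and $J'$. Each has at least $D$ members. With $j$ the $k$-th member of her reference panel, define the affine map $H_i$ by
$$H_i(e_k)=\eta_j\big(r_j-X_j^\top X_jz_{J'}\big).$$
Under truth-telling,
$$H_i(e_k)-h(e_k)=\eta_jX_j^\top\big(\varepsilon_j-X_j(z_{J'}-\mu)\big).$$
These errors have mean zero and are independent of $(s_i,z_J)$. By (4) and (2), $U_i=g_i(H_i,z_J)$ therefore satisfies $\mathbb E[U_i\mid s_i]=s_i$.

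Take $T_i=U_i$ for $i\in C$, and $T_i=X_i^\top U_i+\eta_iH_i(e_k)$ for $i\in\{a_k,b_k\}$. Then (c) holds. Property (a) holds as before, and (b) holds because $H_i$ and $z_J$ use disjoint sets of agents. Apply Lemma 3.2. ∎

## 5 The Original Mechanisms

This section concerns the payment rules of [5]. Nothing above depends on it.

### 5.1 The Proxy Bayesian Truth Serum

Theorems 3.1 and 6.4 of [5] are stated for $n\to\infty$, and their proofs replace sample statistics by limits. We make the limiting game explicit.

The agents form a continuum, and each sample average becomes the average over the whole population, conditional on $\mu$. No single agent affects these averages. Welfare is the expected payment of a random agent, which we require to be integrable in an equilibrium. In regression the features are nonzero, with positive definite covariance and finite fourth moments.

Agent $i$ reports $(\hat s_i,\hat t_i)$, truthfully $(s_i,t_i)$. Let $z$ be the least-squares fit to the reported signals, and let $\Sigma$ be the second-moment matrix of the residuals $\hat s_k-X_kz$. Define $\hat V_j$ as follows.

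- In mean estimation, $\hat V_j=\Sigma^{1/2}(\Sigma^{-1/2}W\Sigma^{-1/2})^{1/2}\Sigma^{1/2}$, where $W$ is the covariance of the $\hat t_k$.
- In regression, $\hat V_j=(S^{-1}+\phi_j\phi_j^\top/\Sigma)^{-1}$, where $(S,m)$ is the least-squares solution of
$$(\hat s_k-\phi_k^\top\hat t_k)\,S\phi_k=\Sigma\,(\hat t_k-m)\quad\text{for all }k.\tag{5}$$

We call the reports *singular* if a statistic is not uniquely defined, or if $\Sigma$, $W$ or $S$ is not positive definite. In that case everyone is paid $-100$. Otherwise agent $i$ is paid $G_{ij}-G_{ji}$ for a uniformly random peer $j$. Here, writing $|v|_L^2=v^\top L^{-1}v$,
$$G_{ij}=|\hat s_i-X_i\hat t_j|^2_{L_{ij}}-|\hat s_i-X_iz|^2_\Sigma,\qquad L_{ij}=\Sigma+X_i\hat V_jX_i^\top\succ\Sigma .$$
The terms $G_{ij}$ and $-G_{ji}$ are the information and prediction scores of [5, Algorithms 1 and 4].

**Theorem 5.1.** *In this game the proxy BTS is informed truthful and an optimal estimator, for both problems.*

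*Proof.* Every signal is collected, so the mechanism is an optimal estimator.

Under truth-telling, $z=\mu$ and $\Sigma=\tau^2$. We first check that $\hat V_j$ equals
$$V_j=\operatorname{Cov}(\mu\mid s_j)=(\sigma^{-2}+X_j^\top\tau^{-2}X_j)^{-1}.$$
In mean estimation, $t_j$ is $V_j\tau^{-2}s_j$ plus a constant. Thus $\tau^{-1}W\tau^{-1}=(\tau^{-1}V_j\tau^{-1})^2$, as required.

In regression, $(\sigma^2,m_0)$ solves (5) exactly, by (1). The difference of two exact solutions satisfies $(s_k-\phi_k^\top t_k)\,\Delta S\,\phi_k=-\tau^2\Delta m$ for almost all $k$. The scalar factor has a density given $(\phi_k,\mu)$, so $\Delta S\,\phi_k=0$ and $\Delta m=0$. The features span $\mathbb R^D$, so $\Delta S=0$.

**Strictly truthful:** Fix the peer $j$. Under truth-telling the two vectors in $G_{ij}$ are the residuals $R=s_i-\mathbb E[s_i\mid Z]$ for $Z=s_j$ and $Z=\mu$. Their covariances are $L_{ij}$ and $\Sigma$. Since $\operatorname{Cov}(R,s_i)=\operatorname{Cov}(R)$, Gaussian conditioning gives
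$$\mathbb E\big[\operatorname{Cov}(R)^{-1}R\mid s_i\big]=\operatorname{Cov}(s_i)^{-1}(s_i-\mathbb Es_i).\tag{6}$$
This is the Gaussian case of Fisher's score identity, and its right side does not depend on $Z$.

Suppose agent $i$ reports $(s_i+\delta,\,t_i+\gamma)$, and condition on $s_i$. The terms linear in $\delta$ cancel by (6). The term linear in $\gamma$ vanishes because $\mathbb E[s_j\mid s_i]=X_jt_i$. Her expected payment therefore changes by
$$|\delta|^2_{L_{ij}}-|\delta|^2_\Sigma-|X_j\gamma|^2_{L_{ji}} .$$
Averaged over $j$, this is negative unless $\delta=0$ and $\gamma=0$.

**Truth-telling has the maximum welfare:** By antisymmetry, nonsingular reports contribute zero to welfare, so welfare is at most zero. Under truth-telling, both terms of $G_{ij}$ have mean equal to the dimension of a signal. Every agent then has utility zero.

**Informed truthful:** In an oblivious equilibrium the population statistics are constants. Suppose they are nonsingular, so that welfare is zero. An agent who reports $(X_iz,z)$ gets $G_{ij}\ge0$ and
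$$-G_{ji}=|\hat s_j-X_jz|^2_\Sigma-|\hat s_j-X_jz|^2_{L_{ji}} .$$
This has positive mean, because $L_{ji}\succ\Sigma$ and the residuals are not almost surely zero. Every agent's equilibrium utility is then positive, a contradiction. So the reports are singular, and everyone gets $-100$. ∎

**Remark 5.2.** The algorithms of [5] compute their statistics within two groups. Whole-population averages correspond to a split that is random and hidden from the agents. A public split does not suffice. In mean estimation, let one group add a vector $c\neq0$ to its signals and the other add $c$ to its predictions. The information scores and the prediction errors are unchanged, so this is an equilibrium. Each group's mean now misses the other group's signals by $c$, which raises every utility by $c^\top\tau^{-2}c$. The panels of Sections 3 and 4 may be public.

### 5.2 The Disagreement Mechanism

For completeness we cover [5, Algorithms 2 and 5]. The argument here is that of [5], carried out once for both problems.

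Three groups, each of at least $D+1$ agents, are arranged in a cycle. Agent $i$ reports $(\hat s_i,\hat t_i,\xi_i)$ with $\xi_i\ge0$, truthfully $(s_i,t_i,0)$. Let $(p_i,q_i)$ be $(\hat s_i,\hat t_i)$ in mean estimation and $(\hat t_i,\,X_i^\top(\hat s_i-X_i\hat t_i))$ in regression.

Let $F$ be the affine map sending $p_j$ to $q_j$ for the first $D+1$ members of the next group. Let $J$ consist of that group's first member in mean estimation, and its first $D$ members in regression. Agent $i$ loses
$$\sum_{j\in J}\|\hat s_j-X_j\hat t_i\|^2+\xi_i+\mathbf 1[\xi_i=0]\,\|F(p_i)-q_i\|,\tag{7}$$
where the last term is omitted if those $p_j$ are affinely dependent. Each group receives the next group's losses in equal shares. If all the $\hat t_i$ in a group coincide, each of its members is fined $100$.

**Theorem 5.3.** *For $n\ge3D+3$ the disagreement mechanism is informed truthful and an optimal estimator.*

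*Proof.* Every signal is collected, and no agent affects what she receives.

**Strictly truthful:** By (1), all truthful pairs lie on the graph of one affine map. This map is $F$, because the $D+1$ points $p_j$ are almost surely affinely independent. In mean estimation this holds because they have a joint density. In regression, (1) gives $t_j=m_0+c_j\sigma^2\phi_j$ for scalars $c_j$ with a joint density. The determinant that tests affine independence is a polynomial in these scalars, and is nonzero at $(0,1,\dots,1)$.

By (3), the expected first term of (7) is minimized only at $\hat t_i=t_i$. The other terms then vanish exactly when $\xi_i=0$ and $\hat s_i=s_i$. A truthful group is almost surely not fined.

**Truth-telling has the maximum welfare:** The payments sum to zero apart from the fines.

**Informed truthful:** In an oblivious profile, the expected first term of (7) has a unique minimizer, common to the whole group. An agent can bring her expected loss and fine arbitrarily close to that minimum. She takes a small $\xi_i>0$ and a nearby $\hat t_i$ that a fixed groupmate reports with probability zero. In an equilibrium, all members must therefore report the minimizer without being fined, which is impossible. ∎

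## 6 Future Work

Our minimal mechanisms put questions involving the prior to $2D+2$ agents. It would be useful to know whether a small population suffices, in every dimension, when each agent may be asked only for her signal or her posterior mean. Like the disagreement mechanism, ours exclude oblivious equilibria by denying an agent a best response, a device criticized by Jackson [3]. One could look for an equally short construction in which best responses always exist.

## References

[1] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1):1–3, 1950.

[2] R. Cummings, S. Ioannidis, and K. Ligett. Truthful linear regression. In *COLT*, 2015. arXiv:1506.03489.

[3] M. O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. *Review of Economic Studies*, 59(4):757–775, 1992.

[4] Y. Kong and G. Schoenebeck. Equilibrium selection in information elicitation without verification via information monotonicity. In *ITCS*, 2018.

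[5] Y. Kong, G. Schoenebeck, B. Tao, and F.-Y. Yu. Information elicitation mechanisms for statistical estimation. In *AAAI*, 2020. Numbering follows the version with appendices.

[6] Y. Liu, J. Wang, and Y. Chen. Surrogate scoring rules. arXiv:1802.09158.

[7] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66(1):23–38, 1999.

[8] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9):1359–1373, 2005.

[9] D. Prelec. A Bayesian truth serum for subjective data. *Science*, 306(5695):462–466, 2004.

[10] G. Schoenebeck and F.-Y. Yu. Two strongly truthful mechanisms for three heterogeneous agents answering one question. *ACM Transactions on Economics and Computation*, 10(4), 2022. doi:10.1145/3565560.

[11] V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. Informed truthfulness in multi-task peer prediction. In *EC*, pages 179–196, 2016.

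[12] J. Song, T. Rolandi, A. Novocky, E. Biffis, and W. Knottenbelt. Manipulation-resistant oracles via continuous peer prediction. arXiv:2610.35888, 2026.

[13] B. Waggoner and Y. Chen. Output agreement mechanisms and common knowledge. In *HCOMP*, 2014.
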